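\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,braket,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\FS}{F_{\mathcal{S}}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calT}{\mathcal{T}}
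\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\Ex}{\mathop{\bf E\/}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\snorm}[1]{\lVert #1\rVert_{\mathcal{S}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}[1]{\ket{#1}\!\!\bra{#1}}

\title{Low Stabilizer Complexity Is Testable with Few Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that stabilizer complexity can be tested with a number of copies that is polynomial in the complexity and independent of the number of qubits.
Specifically, $\poly(k/\eps)$ copies of an arbitrary $n$-qubit pure state suffice to estimate, to within $\eps$, its maximum fidelity with the states of stabilizer extent at most $k$. The same holds for stabilizer rank and for $T$-count. This answers the testing question of Grewal, Iyer, Kretschmer, and Liang in its fully tolerant form.
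If a polynomial gap in the extent is allowed, a second algorithm also runs in time $n\cdot\poly(k/\eps)$.

We also show that states of stabilizer rank $O(n)$ can be distinguished from Haar-random in time $n^{O(\log n)}$. At this running time, earlier tests reached only polylogarithmic rank.
\end{abstract}

\section{Introduction}

Stabilizer states \cite{Got97} are easy to simulate, to learn, and to recognize. The last two tasks have very different costs. Learning an $n$-qubit stabilizer state takes $\Theta(n)$ copies \cite{Mon17}. The test of Gross, Nezami, and Walter \cite{GNW21}, which checks whether a state is a stabilizer state or far from all of them, acts on six copies for every $n$.

Classical simulation extends to superpositions $\ket\psi=\sum_i c_i\ket{\phi_i}$ of stabilizer states. Its cost is governed by the \emph{stabilizer rank}, the least number of terms \cite{BSS16}, or by the \emph{stabilizer extent}, the least value of $(\sum_i\abs{c_i})^2$ \cite{BBC19}. Grewal, Iyer, Kretschmer, and Liang \cite{GIKL23} showed that $\poly(k)$ copies distinguish a state of extent at most $k$ from a Haar-random state. Their test detects the \emph{stabilizer fidelity}, the largest fidelity with a single stabilizer state, which is at least $1/k$ in this case. They asked whether extent-$k$ states can be learned in time $\poly(n,k)$, and whether they can be property tested with $\poly(k)$ copies. They also asked whether stabilizer rank $k$ forces stabilizer fidelity $1/\poly(k)$, which would extend their test to states of low rank.

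The learning question was recently settled by Arunachalam, Dutt, Grewal, and Gupte \cite{ADGG26}, building on \cite{AD25b,AD26}. To our knowledge, the testing question has remained open. Testing by learning, or by classical shadows \cite{HKP20}, uses a number of copies that grows with $n$. The tolerant testers of \cite{AD25a,BvDH25,MT25} do not depend on $n$, but they only approximate the stabilizer fidelity, which is not enough. For example, a typical equal superposition of two stabilizer states has stabilizer fidelity about $1/2$. So does an equal superposition of a stabilizer state and a Haar-random state, which is far from every state of low extent.

Stabilizer rank is harder to handle, because a short decomposition may have huge coefficients that nearly cancel. After \cite{MT25,KS26,Dut26}, the best lower bound on the stabilizer fidelity of a rank-$k$ state is $2^{-O(\sqrt{k\log k})}$, due to Sinha and Lovitz \cite{SL26}. The test of \cite{GIKL23} is therefore only known to work on such states with $2^{O(\sqrt{k\log k})}$ copies. The recent exponential lower bounds on the rank of magic states \cite{LZ26,LR26} concern specific states and do not give a test.

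Our main result answers the testing question, and it covers stabilizer rank as well.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:main-informal}
Given $\poly(k/\eps)$ copies of an arbitrary $n$-qubit pure state, one can estimate to within $\eps$ its maximum fidelity with the states of stabilizer extent at most $k$. The same holds for the states of stabilizer rank at most $k$, and for the states prepared with at most $k$ $T$-gates.
\end{theorem}

The trace distance to a class of pure states is $\sqrt{1-F}$, where $F$ is the maximum fidelity. So all three classes are tolerantly testable, with no loss in $k$. For extent and rank, $\Omega(\sqrt k)$ copies are necessary (Appendix~\ref{app:lower}).

The algorithm behind Theorem~\ref{thm:main-informal} is not time-efficient. Our second result is a different tester for extent. It loses a polynomial in $k$, but it runs in time linear in $n$.

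\begin{theorem}[Informal version of Theorem~\ref{thm:fast}]\label{thm:fast-informal}
Let $F^\xi_k$ be the maximum fidelity of an unknown $n$-qubit pure state with the states of extent at most $k$. With $\poly(k/\eps)$ copies and $n\cdot\poly(k/\eps)$ time, one can output a number between $F^\xi_k-\eps$ and $F^\xi_{\poly(k/\eps)}+\eps$.
\end{theorem}

We do not prove that rank $k$ forces stabilizer fidelity $1/\poly(k)$. Theorem~\ref{thm:main-informal} gives the polynomial copy complexity that this would imply. Our third result makes progress on the running time. We distinguish rank-$k$ states from Haar-random in time $n^{O((1+k/n)\log k)}$, for $k$ up to a constant times $n^2/\log^2 n$.

\begin{corollary}[Informal version of Corollary~\ref{cor:prs}]
States of stabilizer rank $O(n)$, exact or approximate, are not pseudorandom against adversaries that run in time $n^{O(\log n)}$.
\end{corollary}

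Against the same adversaries, \cite{SL26} rules out rank $O(\log^4 n/\log\log n)$. Against polynomial-time adversaries, their bound of $O(\log^2 n/\log\log n)$ remains the best known.

\subsection{Main Ideas}

All of our algorithms use Bell difference sampling \cite{Mon17,GNW21}, which turns four copies of $\ket\psi$ into a random Pauli operator.

For Theorem~\ref{thm:main-informal}, we first group the terms of a rank-$k$ state into nearly orthogonal stabilizer codes, each with few logical qubits, as in \cite{SL26}. All heavy cancellation then takes place inside the codes. We cannot learn these codes, since each has almost $n$ stabilizer generators. The main technical step (Lemma~\ref{lem:isolation}) shows that we do not have to. Products of $\poly(k/\eps)$ Bell difference samples already include enough stabilizers to separate the component of $\ket\psi$ in a code from the rest of $\ket\psi$. They also include all the logical operators that matter for this component. After a Clifford circuit computed from the samples, the component is close to
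\[
(\text{a basis state})\otimes(\text{a state on }\poly(k/\eps)\text{ qubits})\otimes(\text{an unknown stabilizer state}).
\]
The last factor can be verified by the six-copy test without being identified. Closeness to low rank therefore has a certificate of $\poly(k/\eps)$ bits, and a single measurement can check all such certificates at once \cite{HLM17}. This is a quantum form of testing by implicit learning \cite{DLM07}.

For Theorem~\ref{thm:fast-informal}, we return to the statistic $\eta$ estimated in \cite{GIKL23} and run gradient descent on it. Take a Bell difference sample $W_x$, measure it on a fresh copy, and multiply it by the outcome. We observe that the mean $H$ of this signed Pauli operator is positive semidefinite, and that $H\ket\psi$ is proportional to the gradient of $\eta$. A gradient step is thus the contraction $I-H$, and its action on $\ket\psi$ can be approximated by a circuit compiled from classical samples. The circuit can be reused, so polynomially many steps cost only polynomially many copies. The steps remove the low-extent part of $\ket\psi$, and we measure the norm of what remains. Earlier decomposition algorithms \cite{AD25b,AD26,ADGG26} instead learn a stabilizer state at each step, which makes their copy complexity depend on $n$.

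\section{Preliminaries}

Logarithms are in base $2$. We drop kets when convenient, and $\ip uv$ is conjugate-linear in $u$. A \emph{state} is a unit vector, and $\norm\cdot$ is the Euclidean or operator norm. Every class of states includes all global phases. Running time counts one- and two-qubit gates and classical operations. We make no attempt to optimize polynomials.

\subsection{Stabilizer Complexity Measures}

\begin{definition}
For a vector $v$, consider the decompositions $v=\sum_i c_i\phi_i$ into stabilizer states. The \emph{stabilizer rank} $\chi(v)$ is the least number of terms, and $\snorm v$ is the least value of $\sum_i\abs{c_i}$. The \emph{stabilizer extent} is $\xi(v)\coloneqq\snorm v^2$.
\end{definition}

The function $\snorm\cdot$ is a norm, and $\norm v\le\snorm v\le 2^{m/2}\norm v$ on $m$ qubits. Let $\calT_k$ be the set of states prepared from $\ket{0^n}$ by $n$-qubit Clifford+$T$ circuits with at most $k$ $T$-gates.

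\begin{definition}
For a state $\psi$, let $F^\xi_k(\psi)$, $F^\chi_k(\psi)$, and $F^T_k(\psi)$ be the maximum of $\abs{\ip v\psi}^2$ over states $v$ with $\xi(v)\le k$, with $\chi(v)\le k$, and with $v\in\calT_k$, respectively. The \emph{stabilizer fidelity} is $\FS\coloneqq F^\chi_1$.
\end{definition}

By the triangle inequality, $\abs{\ip v\psi}\le\snorm v\sqrt{\FS(\psi)}$.

\begin{claim}\label{claim:ball}
Let $k\ge1$. If $\norm v\le1$ and $\xi(v)\le k$, then $\abs{\ip v\psi}^2\le F^\xi_k(\psi)$.
\end{claim}
\begin{proof}
Assume $\ip v\psi\ge0$, and take a stabilizer state $\phi$ with $\ip\phi\psi=\sqrt{\FS(\psi)}$. Every point on the segment from $v$ to $\sqrt k\,\phi$ has extent at most $k$ and overlap at least $\ip v\psi$ with $\psi$. One of these points is a unit vector.
\end{proof}

\subsection{Weyl Operators and Stabilizer Codes}

For $x=(p,q)\in\F_2^{2n}$, let $W_x\coloneqq i^{p\cdot q}X^pZ^q$. These operators are Hermitian, and $W_xW_y=(-1)^{[x,y]}W_yW_x$ for the standard symplectic form $[\cdot,\cdot]$. We write $V^\perp$ for the symplectic complement of a subspace $V$.

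Let $S\subseteq S^\perp$ be a subspace of dimension $n-m$. A \emph{code} with \emph{check space} $S$ is a joint eigenspace of the operators $W_x$ for $x\in S$. It has dimension $2^m$, and we say that it has $m$ \emph{logical qubits}. We identify a code with its projector $P$. Thus $P=\Ex_{x\in S}g_x$, where $g_x=\pm W_x$ fixes the code. The \emph{weight} of $\psi$ on the code is $\norm{P\psi}^2$.

We use the following standard facts from the stabilizer formalism \cite{Got97}. The third is symplectic Gram--Schmidt.

\begin{fact}\label{fact:stab}
\begin{enumerate}
\item Up to phase, there are $2^{O(m^2)}$ stabilizer states on $m$ qubits.
\item A Clifford unitary, a code projector, or a partial inner product with a stabilizer state maps each stabilizer state to $c$ times a stabilizer state, for some $\abs c\le1$.
\item For each subspace $V\subseteq\F_2^{2n}$, there is a Clifford unitary $C_V$ such that $\{C_VW_xC_V^\dagger:x\in V\}$ equals, up to signs,
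\[
\{I,Z\}^{\otimes\ell_V}\otimes\{I,X,Y,Z\}^{\otimes m_V}\otimes I^{\otimes(n-\ell_V-m_V)}.
\]
Here $\ell_V=\dim(V\cap V^\perp)$ and $\ell_V+2m_V=\dim V$.
\end{enumerate}
\end{fact}

We fix one $C_V$ for each $V$, and we call the three tensor factors the first, middle, and last registers. A register may be empty, in which case its states count as stabilizer states.

The next claim and the procedure after it are a variant of the clustering in \cite[Section~3]{SL26}. Our variant does not depend on the signs of the stabilizers.

\begin{claim}\label{claim:merge}
Let $P,P'$ be codes with check spaces $S,S'$ and with $m,m'$ logical qubits. Let $\rho$ be the rank of the symplectic pairing $S\times S'\to\F_2$. Then $\norm{PP'}\le2^{-\rho/2}$, and some code with at most $m+m'+\rho+1$ logical qubits contains both codes.
\end{claim}
\begin{proof}
We have $PP'P=\Ex_{x\in S'}Pg'_xP$. A term vanishes unless $x\in S^\perp$, which holds for a $2^{-\rho}$ fraction of $x\in S'$. This proves the first statement.

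The space $(S'\cap S^\perp)+S$ is isotropic, so its dimension is at most $n$. Hence $\dim(S\cap S')\ge(n-m'-\rho)+(n-m)-n$. The signs of $g_x$ and $g'_x$ agree on a subspace of $S\cap S'$ of codimension at most one. This subspace defines the required code.
\end{proof}

Given a list of stabilizer states and an integer $D\ge1$, \emph{clustering at scale $D$} is the following procedure. Each state starts as its own cluster, with its own code. While two clusters have codes of pairing rank less than $D$, merge them using Claim~\ref{claim:merge}. By induction, the code of a cluster of $s$ states has at most $D(s-1)$ logical qubits.

We will also use a simple consequence of near-orthogonality. If $v_1,\dots,v_J$ lie in codes with $\norm{P_iP_j}\le\nu$ for $i\ne j$, then expanding the square gives
\begin{equation}\label{eq:orth}
\Big\lVert\sum_jv_j\Big\rVert^2\ge(1-J\nu)\sum_j\norm{v_j}^2.
\end{equation}

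\subsection{Bell Difference Sampling}

Write $\langle W_x\rangle_\psi\coloneqq\braket{\psi|W_x|\psi}$. The numbers $p_\psi(x)\coloneqq2^{-n}\langle W_x\rangle_\psi^2$ form a probability distribution. Bell difference sampling uses four copies of $\psi$ and $O(n)$ time. It returns a sample from $q_\psi$, the distribution of the sum of two independent samples from $p_\psi$ \cite{GNW21}. The Fourier transform of $p_\psi$ is computed in \cite{GNW21,GIKL23}, and it gives
\begin{equation}\label{eq:fourier}
\Ex_{x\sim q_\psi}(-1)^{[x,y]}=\langle W_y\rangle_\psi^4\qquad\text{for all }y\in\F_2^{2n}.
\end{equation}
Sampling $x\sim q_\psi$ and measuring $W_x^{\otimes2}$ on two more copies gives a $\pm1$ outcome with mean
\[
\eta(\psi)\coloneqq\Ex_{x\sim q_\psi}\langle W_x\rangle_\psi^2=2^{-n}\sum_x\langle W_x\rangle_\psi^6.
\]

\begin{fact}\label{fact:eta}
There are absolute constants $c_0,C_0>0$ such that every state $\psi$ satisfies:
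\begin{enumerate}
\item $\eta(\psi)\ge\FS(\psi)^6$ \textup{\cite{GIKL23}};
\item $\FS(\psi)\ge2\eta(\psi)-1$ \textup{\cite[Theorem~3.3]{GNW21}};
\item $\FS(\psi)\ge c_0\,\eta(\psi)^{C_0}$ \textup{\cite{AD25a,BvDH25,MT25}}.
\end{enumerate}
\end{fact}

The third item rests on the polynomial Freiman--Ruzsa theorem \cite{GGMT25}. We use it only in Lemma~\ref{lem:dual}.

\section{Short Certificates of Low Stabilizer Complexity}\label{sec:cert}

In this section we fix a state $\psi$, an integer $r\ge1$, a bound $\Lambda\in[1,\infty]$, and an accuracy $0<\kappa\le1/(10r)$. We set $\nu\coloneqq\kappa^2/6$. To treat rank and extent together, define
\begin{align*}
\opt^-&\coloneqq\max\Big\{\abs{\ip v\psi}:\norm v\le1,\ v=\textstyle\sum_{i=1}^rc_i\phi_i,\ \sum_i\abs{c_i}\le\Lambda\Big\},\\
\opt^+&\coloneqq\max\big\{\abs{\ip v\psi}:\norm v\le1,\ \chi(v)\le r,\ \snorm v\le\Lambda\big\},
\end{align*}
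where the $\phi_i$ range over stabilizer states. In the first maximum, one decomposition must meet both constraints.

A \emph{probe} is a triple $\pi=(V,b,w)$, where $V\subseteq\F_2^{2n}$ is a subspace, $b\in\{0,1\}^{\ell_V}$, and $w$ is a state on $m_V$ qubits. It defines the projector
\[
\Pi_\pi\coloneqq C_V^\dagger\big(\proj b\otimes\proj w\otimes I\big)C_V.
\]
Let $\alpha_\pi\coloneqq\norm{\Pi_\pi\psi}$. If $\alpha_\pi>0$, define the states $u_\pi$ and $\beta_\pi$ by
\[
u_\pi\coloneqq\Pi_\pi\psi/\alpha_\pi=C_V^\dagger\big(\ket b\otimes w\otimes\beta_\pi\big).
\]
Note that $\ip{u_\pi}\psi=\alpha_\pi$. For a list of probes $\pi_j=(V_j,b_j,w_j)$ we write $\Pi_j,\alpha_j,u_j,\beta_j$.

\begin{definition}
A list of probes is \emph{weakly valid} if, for all $j$ and all $i\ne j$,
\[
\alpha_j\ge\kappa/2,\qquad\abs{\ip{u_i}{u_j}}\le\kappa,\qquad\eta(\beta_j)\ge1-\kappa^2.
\]
It is \emph{strongly valid} if these hold with the bounds $\kappa$, $\kappa/2$, and $1-\kappa^2/2$, respectively.

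A \emph{certificate} is a possibly empty list of probes with $\sum_j\chi(w_j)\le r$. Its \emph{value} is
\[
\max\Big\{\sum_j\lambda_j\alpha_j\ :\ \lambda_j\ge0,\ \sum_j\lambda_j^2\le1,\ \sum_j\lambda_j\snorm{w_j}\le\Lambda\Big\}.
\]
\end{definition}

The next lemma reduces testing to a search over a family whose size does not depend on $n$.

\begin{lemma}\label{lem:cert}
Every weakly valid certificate has value at most $\opt^++5r\kappa$.

Conversely, for some $M=\poly(r/\kappa)$, there is a rule, independent of $\psi$, that assigns to each $x_1,\dots,x_M\in\F_2^{2n}$ a family $\calH$ of at most $2^{\poly(r/\kappa)}$ certificates with the following property. If the $x_i$ are independent samples from $q_\psi$, then with probability at least $9/10$, the family contains a strongly valid certificate of value at least $\opt^--4r\kappa$.
\end{lemma}

\subsection{Soundness}

\begin{proof}[Proof of first part of Lemma~\ref{lem:cert}]
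By Fact~\ref{fact:eta}, $\FS(\beta_j)\ge1-2\kappa^2$. So there is a stabilizer state $\phi_j$ with $\norm{\beta_j-\phi_j}\le2\kappa$. Let $(\lambda_j)$ attain the value, and put
\[
u\coloneqq\sum_j\lambda_ju_j,\qquad v\coloneqq\sum_j\lambda_j\,C_{V_j}^\dagger\big(\ket{b_j}\otimes w_j\otimes\phi_j\big).
\]
Then $\chi(v)\le r$ and $\snorm v\le\Lambda$. There are at most $r$ probes, so $\norm{u-v}\le2r\kappa$ and $\norm u^2\le1+r\kappa$. Hence $\norm v\le1+3r\kappa$, and $v/(1+3r\kappa)$ is admissible for $\opt^+$. The value is
\[
\ip u\psi\le\abs{\ip v\psi}+2r\kappa\le(1+3r\kappa)\,\opt^++2r\kappa\le\opt^++5r\kappa.\qedhere
\]
\end{proof}

\subsection{Isolating a Code with Few Samples}

Let $P$ be a code with check space $S$. For a linear functional $s:S\to\F_2$, called a \emph{syndrome}, let $P_s$ be the code on which each $g_x$ acts as $(-1)^{s(x)}$. Thus $P_0=P$ and $\sum_sP_s=I$. We call $P$ \emph{dominant} if $\norm{P_s\psi}^2\le\frac12\norm{P\psi}^2$ for all $s\ne0$.

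\begin{claim}\label{claim:dominant}
A code of weight at least $\tau$ is contained in a dominant code whose check space has codimension at most $2\log(1/\tau)$ in the original one.
\end{claim}
\begin{proof}
If $s$ violates dominance, replace $P$ by $P+P_s$, which is a code with check space $\ker s$. The weight grows by a factor of at least $3/2$. This can happen at most $\log_{3/2}(1/\tau)$ times.
\end{proof}

We now show that the Bell difference samples that land in $S^\perp$ are well spread there. For a single stabilizer state that locally maximizes the fidelity, bounds of this kind appear in \cite{GIKL24,CGYZ25}. We need a bound for codes that does not decay with the number of logical qubits.

\begin{lemma}\label{lem:spread}
Let $P$ be a code with check space $S$ and weight at least $\tau>0$. Then $q_\psi(S^\perp)\ge\tau^4$.

Suppose also that $P$ is dominant, and let $\varphi\coloneqq P\psi/\norm{P\psi}$. If $z\notin S^\perp$, or if $z\in S^\perp$ and $\abs{\langle W_z\rangle_\varphi}\le1-\nu^2$, then
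\[
\Pr_{x\sim q_\psi}\big[x\in S^\perp\text{ and }[x,z]=1\big]\ge\tau^4\nu^2/2.
\]
\end{lemma}
\begin{proof}
For a function $f$ on syndromes, define
\[
\calE(f)\coloneqq\Ex_{x\in S}\Big\lvert\sum_sf(s)(-1)^{s(x)}\Big\rvert^4=\sum_{s_1+s_2+s_3+s_4=0}f(s_1)f(s_2)\overline{f(s_3)f(s_4)}.
\]
Put $\mu(s)\coloneqq\norm{P_s\psi}^2$ and $f_z(s)\coloneqq\braket{\psi|W_zP_s|\psi}$. For $x\in S$, the operator $W_{z+x}$ equals $W_zg_x$ up to a phase. So $\Ex_{x\in S}\langle W_{z+x}\rangle_\psi^4=\calE(f_z)$, and $f_0=\mu$. The indicator function of $S^\perp$ is $\Ex_{x\in S}(-1)^{[\,\cdot\,,x]}$. By \eqref{eq:fourier}, we get $q_\psi(S^\perp)=\calE(\mu)\ge\mu(0)^4$, and the probability in the lemma equals
\[
\tfrac12\big(\calE(\mu)-\calE(f_z)\big).
\]

Let $y$ be the syndrome $x\mapsto[z,x]$, and let $\bar\mu(s)\coloneqq\frac12(\mu(s)+\mu(s+y))$. Each Fourier coefficient of $\bar\mu$ is either zero or the corresponding coefficient of $\mu$. Hence $\calE(\mu)\ge\calE(\bar\mu)$. Since $W_zP_s=P_{s+y}W_zP_s$, we also have
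\[
\abs{f_z(s)}\le\sqrt{\mu(s)\mu(s+y)}\le\bar\mu(s).
\]
So every term in the expansion of $\calE(\bar\mu)-\calE(f_z)$ has nonnegative real part. Keeping only the term with all $s_i=0$ gives
\[
\calE(\mu)-\calE(f_z)\ge\bar\mu(0)^4-\abs{f_z(0)}^4.
\]
If $z\in S^\perp$, then $y=0$, and the right side is $\mu(0)^4(1-\langle W_z\rangle_\varphi^4)\ge\tau^4\nu^2$. Otherwise $\mu(y)=t\mu(0)$ with $t\le1/2$, and the right side is at least
\[
\mu(0)^4\Big(\big(\tfrac{1+t}2\big)^4-t^2\Big)=\mu(0)^4\big(\tfrac{1-t}2\big)^2\Big(\big(\tfrac{1+t}2\big)^2+t\Big)\ge\frac{\tau^4}{64}\ge\tau^4\nu^2.\qedhere
\]
\end{proof}

\begin{lemma}[Isolation]\label{lem:isolation}
Let $P$ be a dominant code with check space $S$, at most $m$ logical qubits, and weight at least $\tau$. Draw $M$ independent samples from $q_\psi$, and let $V$ be the span of those that lie in $S^\perp$. Except with probability $2\cdot4^m\nu^{-2}e^{-\tau^4\nu^2M/2}$, there are a string $b$ and a stabilizer state $\phi$ such that the projectors
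\[
\Pi\coloneqq C_V^\dagger\big(\proj b\otimes I\otimes I\big)C_V,\qquad P'\coloneqq C_V^\dagger\big(\proj b\otimes I\otimes\proj\phi\big)C_V
\]
satisfy
\[
P'\preceq P,\qquad\norm{(P-P')\psi}\le\nu,\qquad\norm{(\Pi-P')\psi}\le\nu.
\]
\end{lemma}
\begin{proof}
Let $\delta\coloneqq e^{-\tau^4\nu^2M/2}$. Each $z$ covered by Lemma~\ref{lem:spread} lies in $V^\perp$ with probability at most $\delta$. This event depends only on the class of $z$ modulo $S$, because $V\subseteq S^\perp$. Each coset of $S^\perp$ contains at most $4^m$ such classes.

\emph{The subcode.} This step resembles the compression argument of \cite{GIKL25}. Let $S_1\coloneqq(V+S)^\perp$, so that $S\subseteq S_1\subseteq S^\perp$. Except with probability $4^m\delta$, every $z\in S_1$ has a signed version $g_z=\pm W_z$ with $\braket{\varphi|g_z|\varphi}\ge1-\nu^2$. Assume that this holds. On $S$, these signs agree with those of $P$.

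Each $g_z$ moves $\varphi$ by at most $\sqrt2\nu$. The product $g_zg_{z'}g_{z+z'}$ is a scalar in $\{\pm1,\pm i\}$ that moves $\varphi$ by at most $3\sqrt2\nu<1$, so it equals $1$. Thus $z\mapsto g_z$ is a homomorphism. It follows that $S_1$ is isotropic and that $P'\coloneqq\Ex_{z\in S_1}g_z$ is a code contained in $P$. Averaging gives $\braket{\varphi|P'|\varphi}\ge1-\nu^2$, so $\norm{(P-P')\psi}\le\nu$.

\emph{The form of the projectors.} Let $V_0\coloneqq V\cap V^\perp=V\cap S_1$ and $\Pi\coloneqq\Ex_{z\in V_0}g_z$. Under $C_V$, the space $V_0$ corresponds to the $Z$-strings on the first register. So $\Pi$ has the stated form for some $b$.

We have $S\subseteq S_1\subseteq S_1^\perp=V+S$. Hence $S_1=V_0+S$, and therefore $\Pi P=P'$. Moreover $S_1^\perp/S_1\cong V/V_0$, so $P'$ has exactly $m_V$ logical qubits. Since $S_1\subseteq V^\perp$, each $C_Vg_zC_V^\dagger$ with $z\in S_1$ is diagonal on the first register and trivial on the middle one. Thus $C_VP'C_V^\dagger=\proj b\otimes I\otimes P''$ for a code $P''$ on the last register. Counting dimensions shows that $P''$ has rank one, so $P''=\proj\phi$ for a stabilizer state $\phi$.

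\emph{The other syndromes.} We have $(\Pi-P')\psi=\Pi\sum_{y\ne0}P_y\psi$. Since $V\cap S\subseteq V_0$, the product $\Pi P_y$ is zero unless $y$ vanishes on $V\cap S$. Therefore
\[
\norm{(\Pi-P')\psi}^2\le\sum_{y\ne0}\norm{P_y\psi}^2\cdot\mathbf 1[y\text{ vanishes on }V\cap S].
\]
Suppose that $y\ne0$ vanishes on $V\cap S$. Then some linear functional on $\F_2^{2n}$ equals $y$ on $S$ and $0$ on $V$. Write it as $[z,\cdot]$. This $z$ lies in $V^\perp$ and in a nonzero coset of $S^\perp$ that is determined by $y$. By a union bound, each indicator has expectation at most $4^m\delta$. By Markov's inequality, the sum exceeds $\nu^2$ with probability at most $4^m\delta/\nu^2$.
\end{proof}

\begin{corollary}\label{cor:probe}
Suppose the conclusion of Lemma~\ref{lem:isolation} holds. Let $w$ be any state on the middle register, and put $\pi\coloneqq(V,b,w)$ and $\tilde u\coloneqq C_V^\dagger(\ket b\otimes w\otimes\phi)$. Then $\tilde u$ lies in the code $P$, and $\alpha_\pi\ge\abs{\ip{\tilde u}\psi}$. If $\alpha_\pi\ge\kappa$, then
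\[
\norm{u_\pi-\ip{\tilde u}{u_\pi}\tilde u}\le\kappa/6\qquad\text{and}\qquad\eta(\beta_\pi)\ge1-\kappa^2/6.
\]
\end{corollary}
\begin{proof}
The state $\tilde u$ lies in the ranges of both $P'$ and $\Pi_\pi$, which gives the first two statements. We have $\Pi_\pi\Pi=\Pi_\pi$ and $\Pi_\pi P'=\proj{\tilde u}$. Hence
\[
\norm{\Pi_\pi\psi-\ip{\tilde u}{\Pi_\pi\psi}\tilde u}=\norm{\Pi_\pi(\Pi-P')\psi}\le\nu.
\]
Dividing by $\alpha_\pi$ gives the first bound. It implies $\abs{\ip\phi{\beta_\pi}}^2\ge1-\kappa^2/36$, and then $\eta\ge\FS^6$ gives the second.
\end{proof}

\subsection{Completeness}

\begin{proof}[Proof of second part of Lemma~\ref{lem:cert}]
Let $D\coloneqq\lceil2\log(1/\nu)+8\log(1/\kappa)\rceil$. Choose $M=O(\kappa^{-12}Dr)$ so that Lemma~\ref{lem:isolation}, with $\tau=\kappa^2$ and $m=Dr$, fails with probability at most $1/(10r)$.

\emph{The family.} For each $m\le M$ and each set of at most $r$ stabilizer states on $m$ qubits, fix a $2^{-M}\nu$-net of the unit sphere of their span, of size at most $(3\cdot2^M/\nu)^{2r}$. Let $\calH$ consist of the certificates in which every $V_j$ is spanned by a subset of the samples and every $w_j$ is a net point. There are at most $2^M$ choices for each $V_j$ and for each $b_j$. By Fact~\ref{fact:stab}, $\log\abs\calH=O(r^2M^2)$.

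\emph{The codes.} Let $v=\sum_{i=1}^rc_i\phi_i$ attain $\opt^-$. Cluster the $\phi_i$ at scale $D$. For each cluster $I_j$, let $v_j\coloneqq\sum_{i\in I_j}c_i\phi_i$. Call $j$ \emph{heavy} if $\psi$ has weight at least $\kappa^2$ on the code of $I_j$. Enlarge each heavy code to a dominant one by Claim~\ref{claim:dominant}, and let $P_j$ denote the resulting codes.

Each check space loses at most $4\log(1/\kappa)$ dimensions. So each $P_j$ has at most $Dr$ logical qubits, and each pairing rank is still at least $2\log(1/\nu)$. By Claim~\ref{claim:merge} and \eqref{eq:orth},
\[
\norm{P_iP_j}\le\nu\quad(i\ne j),\qquad\sum_j\norm{v_j}^2\le\frac1{1-r\nu}\le(1+r\nu)^2.
\]
In particular $\norm{v_j}\le2$. The codes do not depend on the samples. So, with probability at least $9/10$, the conclusion of Lemma~\ref{lem:isolation} holds for all heavy $j$. Denote the objects that it provides by $V_j$, $b_j$, $\phi'_j$, and $P'_j$.

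\emph{The probes.} For heavy $j$, write
\[
P'_jv_j=\lambda_j\,C_{V_j}^\dagger\big(\ket{b_j}\otimes w_j^*\otimes\phi'_j\big),
\]
where $w_j^*$ is a state and $0\le\lambda_j\le\norm{v_j}$. Suppose that $\lambda_j>0$. By Fact~\ref{fact:stab}, $w_j^*$ lies in the span of $\abs{I_j}$ stabilizer states, and $\lambda_j\snorm{w_j^*}\le\sum_{i\in I_j}\abs{c_i}$. Let $w_j$ be the nearest net point in that span. Then $\snorm{w_j-w_j^*}\le\nu$, so
\begin{equation}\label{eq:budget}
\chi(w_j)\le\abs{I_j},\qquad\lambda_j\snorm{w_j}\le(1+\nu)\sum_{i\in I_j}\abs{c_i}.
\end{equation}
Let $\pi_j\coloneqq(V_j,b_j,w_j)$, and let $\tilde u_j$ be as in Corollary~\ref{cor:probe}. Since $v_j=P_jv_j$,
\begin{equation}\label{eq:piece}
\abs{\ip{v_j}\psi}\le\abs{\ip{P'_jv_j}\psi}+2\nu\le\lambda_j\abs{\ip{\tilde u_j}\psi}+4\nu\le\lambda_j\alpha_j+4\nu.
\end{equation}

Keep the probes with $j$ heavy, $\lambda_j>0$, and $\alpha_j\ge\kappa$. By \eqref{eq:budget}, they form a certificate in $\calH$. By Corollary~\ref{cor:probe}, they satisfy $\eta(\beta_j)\ge1-\kappa^2/6$ and $\abs{\ip{u_i}{u_j}}\le\nu+\kappa/3\le\kappa/2$. So the certificate is strongly valid.

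\emph{The value.} Each discarded cluster has $\abs{\ip{v_j}\psi}\le2\kappa+4\nu\le3\kappa$. This is immediate if $j$ is not heavy. It follows from the first inequality in \eqref{eq:piece} if $\lambda_j=0$, and from the last if $\alpha_j<\kappa$. Hence
\[
\opt^-\le\sum_{j\text{ kept}}\lambda_j\alpha_j+3r\kappa.
\]
The coefficients $\lambda_j/(1+r\nu)$ are feasible in the definition of the value. So the value is at least $(\opt^--3r\kappa)/(1+r\nu)\ge\opt^--4r\kappa$.
\end{proof}

The size of the coefficients $c_i$ played no role in this proof when $\Lambda=\infty$. This is why we can test stabilizer rank without relating it to extent.

\section{Algorithm and Sample Complexity Analysis}\label{sec:alg}

\begin{algorithm}[H]
\caption{Estimating the Overlap with Low-Complexity States}\label{alg:main}
\DontPrintSemicolon
\KwInput{Copies of $\ket\psi$, and parameters $r$, $\Lambda$, $\eps$}
\KwOutput{A number between $\opt^--\eps$ and $\opt^++\eps$}
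Set $\kappa=\eps/(10r)$, and take $M$ from Lemma~\ref{lem:cert}.\;
Obtain $x_1,\dots,x_M$ by Bell difference sampling, and form the family $\calH$.\;
On fresh copies, run the procedure of Lemma~\ref{lem:search} on $\calH$, and return its output.\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $k\ge1$ be an integer and let $\eps,\delta\in(0,1/2)$. Given $\poly(k/\eps)\log(1/\delta)$ copies of an arbitrary $n$-qubit pure state $\psi$, one can estimate each of $F^\xi_k(\psi)$, $F^\chi_k(\psi)$, and $F^T_k(\psi)$ to within $\eps$, with probability at least $1-\delta$. The polynomial does not depend on $n$.
\end{theorem}

We first show how to search the family. The argument is a form of the quantum OR lemma of Harrow, Lin, and Montanaro \cite{HLM17}.

\begin{lemma}\label{lem:search}
Let $\calH$ be a finite family of lists of at most $r$ probes. Suppose each list has a nonnegative value that is a known function of $(\alpha_j)_j$, and that this function is $r$-Lipschitz in the maximum norm. Let $\theta^-$ and $\theta^+$ be the largest values of a strongly valid and a weakly valid list, respectively, or $0$ if there is none. Using $\poly(r/\kappa)\log(2\abs\calH)$ copies of $\psi$, one can output $\theta$ such that
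\[
\min\{\theta^-,1\}-\kappa\le\theta\le\theta^++\kappa
\]
with probability at least $9/10$.
\end{lemma}
\begin{proof}
Fix a threshold $\theta$. Call a list \emph{good} if it is strongly valid with value at least $\theta$. Call it \emph{bad} if it is not weakly valid or has value below $\theta-\kappa$.

Consider one list $h$. The real and imaginary parts of $\braket{\psi|\Pi_i\Pi_j|\psi}$ are expectations of observables of norm at most $1$. This number is $\alpha_i\alpha_j\ip{u_i}{u_j}$, and it is $\alpha_j^2$ when $i=j$. The number $\alpha_j^{12}\eta(\beta_j)$ is also the mean of a bounded outcome. To obtain it, measure $\Pi_j$ on six copies and output $0$ unless all six pass. If they do, apply $C_{V_j}$ to each copy and run the estimator for $\eta$ on the last registers.

Estimate all of these numbers to accuracy $(\kappa/r)^{C}$, for a large constant $C$. Reject if some estimate of $\alpha_j$ is below $3\kappa/4$. Otherwise, dividing by the estimated powers of the $\alpha_j$ determines all the quantities in the definition of validity, and the value, to within $\kappa^2/10$. This separates good lists from bad ones. By Hoeffding's inequality, $N=\poly(r/\kappa)\log(2\abs\calH)$ copies give error probability at most $1/(1000\abs\calH)$. Let $E_h$ be the accepting POVM element.

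Put $\Psi\coloneqq\psi^{\otimes N}$ and $E\coloneqq\sum_{h\in\calH}E_h$. Measure the projector $Q$ onto the eigenspaces of $E$ with eigenvalue at least $1/100$. If all lists are bad, then $\norm{Q\Psi}^2\le100\braket{\Psi|E|\Psi}\le1/10$. If $h$ is good, then $E_h\preceq E$ gives $\norm{E_h^{1/2}(I-Q)\Psi}\le1/10$, and so
\[
\norm{Q\Psi}\ge\norm{E_h^{1/2}Q\Psi}\ge\sqrt{0.999}-0.1>\sqrt{3/4}.
\]
Run this test for each multiple $\theta$ of $\kappa$ in $[0,1]$, taking the majority of $O(\log(1/\kappa))$ repetitions on fresh copies. Output the largest accepted $\theta$, or $0$ if there is none.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The value of a certificate is $\sqrt r$-Lipschitz in $(\alpha_j)_j$. By Lemmas~\ref{lem:cert} and~\ref{lem:search}, Algorithm~\ref{alg:main} uses $\poly(r/\eps)$ copies. With probability at least $4/5$, it returns a number in $[\opt^--\eps,\opt^++\eps]$.

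For rank, take $r=k$ and $\Lambda=\infty$. Then $\opt^-=\opt^+=\sqrt{F^\chi_k(\psi)}$.

For extent, take $r=\lceil k/\eps^2\rceil$ and $\Lambda=\sqrt k$. Claim~\ref{claim:ball} gives $\opt^+\le\sqrt{F^\xi_k(\psi)}$. For the other direction we use sparsification \cite{BBC19}. Let $v=\sum_ic_i\phi_i$ attain $F^\xi_k(\psi)$, with $c_i\ge0$ and $\norm c_1\le\sqrt k$. Let $v'$ be the average of $r$ independent vectors, each equal to $\norm c_1\phi_i$ with probability $c_i/\norm c_1$. Then $\Ex\norm{v-v'}^2\le k/r$, so some outcome has $\norm{v-v'}\le\eps$. The vector $v'/(1+\eps)$ shows that $\opt^-\ge\sqrt{F^\xi_k(\psi)}-2\eps$.

In both cases, the square of the output is within $O(\eps)$ of the fidelity. Rescale $\eps$ and take the median of $O(\log(1/\delta))$ runs. The case of $F^T_k$ uses the same lemmas with a different family, and is proved in Appendix~\ref{app:T}.
\end{proof}

\section{A Linear-Time Tester for Stabilizer Extent}\label{sec:fast}

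\begin{theorem}\label{thm:fast}
Let $k\ge1$ and $\eps,\delta\in(0,1/2)$. There are $k'=\poly(k/\eps)$ and an algorithm that, given copies of an arbitrary $n$-qubit pure state $\psi$, outputs $\hat F$ with
\[
F^\xi_k(\psi)-\eps\le\hat F\le F^\xi_{k'}(\psi)+\eps
\]
with probability at least $1-\delta$. It uses $\poly(k/\eps)\log(1/\delta)$ copies and $n\cdot\poly(k/\eps)\log(1/\delta)$ time.
\end{theorem}

\subsection{The Gradient of the Bell Difference Statistic}

For a state $\varphi$, define
\[
H_\varphi\coloneqq\Ex_{x\sim q_\varphi}\big[\langle W_x\rangle_\varphi\,W_x\big].
\]

\begin{lemma}\label{lem:gradient}
We have $0\preceq H_\varphi\preceq I$ and $\braket{\varphi|H_\varphi|\varphi}=\eta(\varphi)$. Moreover, for every state $w$,
\[
\abs{\ip w{H_\varphi\varphi}}\le\eta(w)^{1/12}\,\eta(\varphi)^{11/12}.
\]
\end{lemma}
\begin{proof}
The bound $\norm{H_\varphi}\le1$ and the value of the expectation follow from the definitions. Expanding in the Pauli basis gives
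\begin{equation}\label{eq:twirl}
W_y\proj\varphi W_y=2^{-n}\sum_x(-1)^{[x,y]}\langle W_x\rangle_\varphi W_x.
\end{equation}
Inverting \eqref{eq:fourier} gives $q_\varphi(x)=4^{-n}\sum_y(-1)^{[x,y]}\langle W_y\rangle_\varphi^4$. Together these show that
\[
H_\varphi=2^{-n}\sum_y\langle W_y\rangle_\varphi^4\;W_y\proj\varphi W_y\succeq0.
\]
Now let $\sigma\coloneqq\Ex_{x\sim q_\varphi}W_x\proj\varphi W_x$. Then $\sigma\succeq0$ and $\sigma\varphi=H_\varphi\varphi$. By \eqref{eq:fourier} and \eqref{eq:twirl}, $\sigma=2^{-n}\sum_y\langle W_y\rangle_\varphi^5W_y$. H\"older's inequality gives
\[
\braket{w|\sigma|w}=2^{-n}\sum_y\langle W_y\rangle_\varphi^5\langle W_y\rangle_w\le\eta(\varphi)^{5/6}\eta(w)^{1/6}.
\]
The last statement follows from $\abs{\braket{w|\sigma|\varphi}}^2\le\braket{w|\sigma|w}\braket{\varphi|\sigma|\varphi}$.
\end{proof}

The vector $H_\varphi\varphi$ plays the role of a dual function in additive combinatorics. A duality argument in the style of \cite{Gow10} shows that short sums of such vectors are close to vectors of low extent.

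\begin{lemma}\label{lem:dual}
Let $L\ge1$. Suppose a vector $s$ satisfies $\abs{\ip ws}\le L\,\eta(w)^{1/12}$ for all states $w$. Then $\norm{s-v}\le\eps$ for some $v$ with $\snorm v\le\poly(L/\eps)$.
\end{lemma}
\begin{proof}
Let $v$ be the point nearest to $s$ in the convex set $\{v:\snorm v\le\Lambda\}$. If $v\ne s$, let $w\coloneqq(s-v)/\norm{s-v}$. The point $v$ maximizes $\operatorname{Re}\ip w\cdot$ over the set, so $\operatorname{Re}\ip wv=\Lambda\sqrt{\FS(w)}$. Therefore
\[
\norm{s-v}+\Lambda\sqrt{\FS(w)}=\operatorname{Re}\ip ws\le L\,\eta(w)^{1/12}.
\]
This gives both $\FS(w)\le(L/\Lambda)^2$ and $\norm{s-v}\le L\,\eta(w)^{1/12}$. By the third item of Fact~\ref{fact:eta}, a suitable $\Lambda=\poly(L/\eps)$ forces $\eta(w)\le(\eps/L)^{12}$.
\end{proof}

\subsection{Compiling a Gradient Step}

A circuit $U$ with ancillas \emph{implements} an operator $K$ if $K=(\bra0\otimes I)U(\ket0\otimes I)$. In that case $\norm K\le1$, and one copy of $\psi$ yields $K\psi/\norm{K\psi}$ with heralded success probability $\norm{K\psi}^2$.

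\begin{lemma}\label{lem:filter}
Let $\zeta,\delta\in(0,1/2)$. Using $\poly(1/(\zeta\delta))$ copies of a state $\varphi$ and $n\cdot\poly(1/(\zeta\delta))$ time, one can output a classical description of a circuit implementing an operator $K$ such that
\[
\norm{K\varphi-(I-H_\varphi)\varphi}\le\zeta
\]
with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Write $H=H_\varphi$. For $i=1,\dots,N$, sample $x_i\sim q_\varphi$ and measure $W_{x_i}$ on a fresh copy. Let $g_i$ be $W_{x_i}$ times the outcome, and let $\tilde H\coloneqq\frac1N\sum_ig_i$. The $g_i$ are independent unitaries with mean $H$. Hence, for each fixed vector $w$,
\begin{equation}\label{eq:empirical}
\Ex\norm{(\tilde H-H)w}\le\norm w/\sqrt N.
\end{equation}

The operator $I-\tilde H$ need not be a contraction, so we approximate $I-\abs{\tilde H}$ instead. For $y\in[0,1]$ we have $1-\sqrt{1-y}=\sum_{j\ge1}c_jy^j$, where $c_j>0$, $\sum_jc_j=1$, and $\sum_{j>d}c_j=\binom{2d}d4^{-d}\le d^{-1/2}$. Put $A\coloneqq I-H^2$ and $\tilde A\coloneqq I-\tilde H^2$. Because $H\succeq0$, we have $I-H=\sum_jc_jA^j$. Define
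\[
K\coloneqq\sum_{j=1}^dc_j\tilde A^j.
\]
We use the identities
\[
\tilde A^j-A^j=\sum_{i<j}\tilde A^{j-1-i}(\tilde A-A)A^i,\qquad A-\tilde A=\tilde H(\tilde H-H)+(\tilde H-H)H.
\]
When these are applied to $\varphi$, each factor $\tilde H-H$ acts on a fixed vector of norm at most $1$ and is followed by contractions. By \eqref{eq:empirical},
\[
\Ex\norm{K\varphi-(I-H)\varphi}\le d^{-1/2}+2d/\sqrt N.
\]
Choose $d$ and $N$ so that this is at most $\zeta\delta$, and apply Markov's inequality.

It remains to implement $K$. Implementable operators are closed under products, by using fresh ancillas. They are closed under linear combinations whose coefficients have $\ell_1$-norm at most $1$ \cite{CW12}. So some circuit $U$ with $n\cdot\poly(N)$ gates implements $\tilde H$. Then $U^\dagger((2\proj0-I)\otimes I)U$ implements $2\tilde H^2-I$, and $\tilde A=\frac12I-\frac12(2\tilde H^2-I)$. Hence $K$ is implemented with $n\cdot\poly(N,d)$ gates.
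\end{proof}

\subsection{Convergence}

\begin{algorithm}[H]
\caption{Filtering Out the Low-Extent Part}\label{alg:fast}
\DontPrintSemicolon
\KwInput{Copies of $\ket\psi$, and parameters $k$, $\eps$}
Set $L=\lceil4\eps^{-1}(4\sqrt k/\eps^3)^{12}\rceil$ and $\zeta=\eps/(2L)$.\;
\For{$t=0,1,\dots,L$}{
Let $\psi_t=K_{t-1}\cdots K_0\psi$. Run the circuit for $K_{t-1}\cdots K_0$ on fresh copies to get an estimate $\hat p$ of $\norm{\psi_t}^2$ to within $\eps$.\;
\lIf{$t=L$ or $\hat p\le2\eps$}{\Return $1-\hat p$}
Prepare copies of $\varphi_t=\psi_t/\norm{\psi_t}$, and obtain $K_t$ from Lemma~\ref{lem:filter} with accuracy $\zeta$.\;
}
\end{algorithm}

\medskip
The lower bound on the output adapts DeVore and Temlyakov's analysis of the pure greedy algorithm \cite{DT96}.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Give each estimation, preparation, and compilation step failure probability at most $1/(10(L+1))$, and assume that none fails. Whenever copies of $\varphi_t$ are needed, $\norm{\psi_t}^2\ge\eps$, so each costs $O(1/\eps)$ copies of $\psi$ on average. The circuits have $n\cdot\poly(k/\eps)$ gates. This gives the bounds on copies and time.

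Write $a_t\coloneqq\norm{\psi_t}$, $\gamma_t\coloneqq\eta(\varphi_t)^{1/12}$, and $\omega_t\coloneqq a_t\gamma_t^{11}\le1$. The sequence $a_t$ is nonincreasing. Let $s_t\coloneqq\sum_{j<t}H_{\varphi_j}\psi_j$. Lemmas~\ref{lem:filter} and~\ref{lem:gradient} give
\begin{equation}\label{eq:split}
\norm{\psi-s_t-\psi_t}\le t\zeta\le\eps/2,\qquad\abs{\ip w{s_t}}\le\eta(w)^{1/12}\sum_{j<t}\omega_j\quad\text{for all states }w.
\end{equation}

\emph{The output is not too large.} Suppose the algorithm stops at step $t$. By \eqref{eq:split} and Lemma~\ref{lem:dual}, some $v$ satisfies $\snorm v\le\Lambda=\poly(k/\eps)$ and $\norm{\psi-v}\le a_t+3\eps/2$. Let $k'\coloneqq\Lambda^2/\eps^2$. If $\norm v\ge\eps$, then $v/\norm v$ has extent at most $k'$, and its fidelity with $\psi$ is at least $1-\norm{\psi-v}^2$. If $\norm v<\eps$, then $1-\norm{\psi-v}^2\le2\eps$. In both cases $1-a_t^2\le F^\xi_{k'}(\psi)+8\eps$. So the output is at most $F^\xi_{k'}(\psi)+9\eps$.

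\emph{The output is not too small.} If the algorithm stops early, the output is at least $1-2\eps$. Suppose instead that it reaches $t=L$. Let $v$ be the projection of $\psi$ onto a state attaining $F^\xi_k(\psi)$. Then $\snorm v\le\sqrt k$, and $\Delta\coloneqq\norm{\psi-v}$ satisfies $\Delta^2=1-F^\xi_k(\psi)$. Define
\[
d_t\coloneqq a_t-\Delta-\eps/2,\qquad B_t\coloneqq\sqrt k+\sum_{j<t}\omega_j.
\]
We claim that $d_t<\eps$ for some $t<L$. Suppose not.

By \eqref{eq:split}, $\psi_t$ is within $\eps/2$ of $(\psi-v)+v-s_t$. By Fact~\ref{fact:eta}, $\abs{\ip{\varphi_t}v}\le\sqrt k\,\gamma_t$. Taking the inner product with $\varphi_t$ therefore gives $a_t\le\eps/2+\Delta+\gamma_tB_t$, that is,
\begin{equation}\label{eq:gamma}
\gamma_t\ge d_t/B_t.
\end{equation}
Since $0\preceq H_{\varphi_t}\preceq I$, we have $\norm{(I-H_{\varphi_t})\varphi_t}^2\le1-\gamma_t^{12}$. Hence
\begin{equation}\label{eq:decrease}
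a_{t+1}\le a_t-\tfrac12a_t\gamma_t^{12}+\zeta=a_t-\tfrac12\gamma_t\omega_t+\zeta.
\end{equation}
Combining \eqref{eq:gamma} and \eqref{eq:decrease}, and using $1-x/2\le(1+x)^{-1/2}$, we get
\[
d_{t+1}\le d_t\Big(1-\frac{\omega_t}{2B_t}\Big)+\zeta\le d_t\sqrt{B_t/B_{t+1}}+\zeta.
\]
By induction, $d_t\le\sqrt{B_0/B_t}+t\zeta$. Since $d_t\ge\eps$ and $t\zeta\le\eps/2$, this forces $B_t\le4\sqrt k/\eps^2$ for all $t<L$. Then \eqref{eq:gamma} gives $\gamma_t\ge\eps^3/(4\sqrt k)$. We also have $a_t\ge\eps$. Summing \eqref{eq:decrease} now yields $a_L\le1-2+\eps/2<0$, a contradiction.

It follows that $a_L\le\Delta+3\eps/2$, and so the output is at least $F^\xi_k(\psi)-4\eps$. Rescale $\eps$ and take the median of $O(\log(1/\delta))$ runs.
\end{proof}

\section{Stabilizer Rank and Pseudorandomness}\label{sec:prs}

\begin{theorem}\label{thm:prs}
There is a constant $c>0$ such that the following holds for all large $n$ and all $2\le k\le cn^2/\log^2n$. Some algorithm with running time $n^{O((1+k/n)\log k)}$ accepts every state with $F^\chi_k(\psi)\ge1/k$ with probability at least $9/10$, and accepts a Haar-random state with probability $2^{-\Omega(n)}$.
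\end{theorem}

The first step is the elimination argument of Sinha and Lovitz \cite[Lemmas~3.3 and~3.4]{SL26}. They expand each code in a stabilizer basis, at a cost equal to its dimension. We stop at the codes, so we can afford much larger ones.

\begin{lemma}\label{lem:heavy}
In the setting of Theorem~\ref{thm:prs}, if $F^\chi_k(\psi)\ge1/k$, then $\psi$ has weight at least $2^{-O((1+k/n)\log k)}$ on some code with at most $n/2$ logical qubits.
\end{lemma}
\begin{proof}
Let $\tau$ be the largest weight of $\psi$ on such a code. Put $D\coloneqq\lceil2\log(2k)\rceil$ and $s\coloneqq\lfloor n/(4D)\rfloor\ge2$. We show by induction on $t\le k$ that every linear combination $v$ of at most $t$ stabilizer states satisfies
\[
\abs{\ip v\psi}^2\le\Gamma_t\,\tau\norm v^2,\qquad\text{where }\Gamma_t\coloneqq2k\cdot3^{\lfloor t/s\rfloor}.
\]
The case $t=k$ gives $\tau\ge3^{-k/s}/(2k^2)$, which proves the lemma.

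Cluster the terms at scale $D$, and halt if some cluster reaches $s$ or more terms. All clusters have fewer than $2s$ terms, so all codes have at most $n/2$ logical qubits.

If no cluster reaches $s$ terms, then the final codes satisfy $\norm{P_iP_j}\le1/(2k)$. Let $v_j$ be the sum of the terms in cluster $j$. By \eqref{eq:orth}, $\abs{\ip v\psi}^2\le\tau(\sum_j\norm{v_j})^2\le2k\tau\norm v^2$.

Otherwise, some code $P$ with check space $S$ contains $s$ terms. For $x\in S$, the projector $Q_x\coloneqq(I-g_x)/2$ annihilates these terms. So $Q_xv$ is a combination of at most $t-s$ stabilizer states. Since $\Ex_xQ_x=(I-P)/2$, we have $v=Pv+2\Ex_xQ_xv$ and $\Ex_x\norm{Q_xv}^2=\frac12\norm{(I-P)v}^2$. By induction and Cauchy--Schwarz,
\[
\abs{\ip v\psi}\le\sqrt\tau\Big(\norm{Pv}+\sqrt{2\Gamma_{t-s}}\,\norm{(I-P)v}\Big)\le\sqrt{\tau(1+2\Gamma_{t-s})}\,\norm v.
\]
Finally, $1+2\Gamma_{t-s}\le\Gamma_t$.
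\end{proof}

A noticeable fraction of the Bell difference samples therefore lie in one subspace of dimension at most $3n/2$. We detect this by polynomial lifting, a method used for mixtures of subspaces by Chen, De, and Vijayaraghavan \cite{CDV21}. For $x\in\F_2^{2n}$, let $e_d(x)$ be the vector of values at $x$ of all multilinear monomials of degree at most $d$. Write $\binom a{\le d}\coloneqq\sum_{j\le d}\binom aj$.

\begin{fact}[\cite{KS05}; see also \cite{BHL12}]\label{fact:rm}
For any set of $2^a$ distinct points $x$, the vectors $e_d(x)$ span a space of dimension at least $\binom a{\le d}$ over $\F_2$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:prs}]
Let $\tau$ be the lower bound in Lemma~\ref{lem:heavy}. Put
\[
N\coloneqq\binom{\lfloor7n/4\rfloor}{\le d},\qquad N_0\coloneqq\binom{\lfloor3n/2\rfloor}{\le d}.
\]
For large $n$ and $d\le n/2$, we have $N/N_0\ge(8/7)^d/(d+1)$. So some $d=O((1+k/n)\log k)$ gives $\tau^4N\ge20N_0$. If $c$ is small enough, then $N\le(2n)^d\le2^{n/8}$. The algorithm draws $N$ samples $x_i$ from $q_\psi$. It accepts if Gaussian elimination finds a linear dependence among the vectors $e_d(x_i)$.

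Suppose that $F^\chi_k(\psi)\ge1/k$, and let $S$ be the check space of the code from Lemma~\ref{lem:heavy}. By Lemma~\ref{lem:spread}, each sample lies in $S^\perp$ with probability at least $\tau^4$. By Chebyshev's inequality, more than $N_0$ samples do so with probability at least $9/10$. Since $\dim S^\perp\le3n/2$, their lifts span a space of dimension at most $N_0$. So the algorithm accepts.

Now let $\psi$ be Haar-random. Except with probability $2^{2n+1}\exp(-2^{n/3}/(36\pi^3))$, all $y\ne0$ satisfy $\abs{\langle W_y\rangle_\psi}\le2^{-n/3}$ \cite[Section~3.3]{GIKL23}. In that case, by \eqref{eq:fourier}, Parseval's identity, and $\sum_y\langle W_y\rangle_\psi^2=2^n$, the $\ell_1$-distance of $q_\psi$ from uniform is at most
\[
\Big(\sum_{y\ne0}\langle W_y\rangle_\psi^8\Big)^{1/2}\le2^{-n/2}.
\]
By Fact~\ref{fact:rm}, the span of fewer than $N$ vectors contains $e_d(x)$ for fewer than $2^{7n/4}$ points $x$. So each new lift lies in the span of the earlier ones with probability at most $2^{-n/4}+2^{-n/2}$. A union bound over the $N\le2^{n/8}$ samples completes the proof.
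\end{proof}

Recall that an ensemble is pseudorandom against a class of adversaries if none of them can distinguish copies of a random member from copies of a Haar-random state with non-negligible advantage \cite{JLS18}. Taking $k=\Theta(n)$ in Theorem~\ref{thm:prs} gives the following.

\begin{corollary}\label{cor:prs}
Suppose that every state in an $n$-qubit ensemble has fidelity at least $1/n$ with a state of stabilizer rank $O(n)$. Then the ensemble is not pseudorandom against adversaries that use $n^{O(\log n)}$ time and copies.
\end{corollary}

\section{Open Problems}

Our polynomials are large, and the lower bound in Appendix~\ref{app:lower} is only $\Omega(\sqrt k)$. It would be interesting to find the true copy complexity of testing extent and rank. One can also ask how small the gap between $k$ and $k'$ in Theorem~\ref{thm:fast} can be made in polynomial time.

For stabilizer rank, the main remaining question is computational.

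\begin{question}
Can states of stabilizer rank $k$ be distinguished from Haar-random in time $\poly(n,k)$, for all $k\le2^{cn}$ and some constant $c>0$?
\end{question}

A positive answer would follow from the bound $\FS\ge1/\poly(\chi)$ proposed in \cite{GIKL23}, which remains open. The method of Section~\ref{sec:prs} stops near $k=n^2$. There, Lemma~\ref{lem:heavy} guarantees no more weight on a code than every state has.

\begin{thebibliography}{ADGG26}
\small

\bibitem[ABF+24]{ABF24} S.~Aaronson, A.~Bouland, B.~Fefferman, S.~Ghosh, U.~Vazirani, C.~Zhang, and Z.~Zhou. Quantum pseudoentanglement. In \emph{ITCS}, 2024.

\bibitem[AD25a]{AD25a} S.~Arunachalam and A.~Dutt. Polynomial-time tolerant testing stabilizer states. In \emph{STOC}, 2025.

\bibitem[AD25b]{AD25b} S.~Arunachalam and A.~Dutt. Learning stabilizer structure of quantum states. arXiv:2510.05890, 2025.

\bibitem[AD26]{AD26} S.~Arunachalam and A.~Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425, 2026.

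\bibitem[ADGG26]{ADGG26} S.~Arunachalam, A.~Dutt, S.~Grewal, and A.~Gupte. Marton's conjecture in polynomial time. arXiv:2609.20771, 2026.

\bibitem[BBC+19]{BBC19} S.~Bravyi, D.~Browne, P.~Calpin, E.~Campbell, D.~Gosset, and M.~Howard. Simulation of quantum circuits by low-rank stabilizer decompositions. \emph{Quantum}, 3:181, 2019.

\bibitem[BHL12]{BHL12} I.~Ben-Eliezer, R.~Hod, and S.~Lovett. Random low-degree polynomials are hard to approximate. \emph{Computational Complexity}, 21, 2012.

\bibitem[BSS16]{BSS16} S.~Bravyi, G.~Smith, and J.~A.~Smolin. Trading classical and quantum computational resources. \emph{Physical Review X}, 6:021043, 2016.

\bibitem[BvDH25]{BvDH25} Z.~Bao, P.~van Dordrecht, and J.~Helsen. Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation. In \emph{STOC}, 2025.

\bibitem[CDV21]{CDV21} A.~Chen, A.~De, and A.~Vijayaraghavan. Learning a mixture of two subspaces over finite fields. In \emph{ALT}, 2021.

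\bibitem[CGYZ25]{CGYZ25} S.~Chen, W.~Gong, Q.~Ye, and Z.~Zhang. Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation. In \emph{STOC}, 2025.

\bibitem[CW12]{CW12} A.~M.~Childs and N.~Wiebe. Hamiltonian simulation using linear combinations of unitary operations. \emph{Quantum Information and Computation}, 12, 2012.

\bibitem[DLM+07]{DLM07} I.~Diakonikolas, H.~K.~Lee, K.~Matulef, K.~Onak, R.~Rubinfeld, R.~A.~Servedio, and A.~Wan. Testing for concise representations. In \emph{FOCS}, 2007.

\bibitem[DT96]{DT96} R.~A.~DeVore and V.~N.~Temlyakov. Some remarks on greedy algorithms. \emph{Advances in Computational Mathematics}, 5, 1996.

\bibitem[Dut26]{Dut26} A.~Dutt. A note on tomography of states with low stabilizer rank. arXiv:2610.03658, 2026.

\bibitem[GGMT25]{GGMT25} W.~T.~Gowers, B.~Green, F.~Manners, and T.~Tao. On a conjecture of Marton. \emph{Annals of Mathematics}, 201, 2025.

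\bibitem[GIKL23]{GIKL23} S.~Grewal, V.~Iyer, W.~Kretschmer, and D.~Liang. Low-stabilizer-complexity quantum states are not pseudorandom. In \emph{ITCS}, 2023.

\bibitem[GIKL24]{GIKL24} S.~Grewal, V.~Iyer, W.~Kretschmer, and D.~Liang. Improved stabilizer estimation via Bell difference sampling. In \emph{STOC}, 2024.

\bibitem[GIKL25]{GIKL25} S.~Grewal, V.~Iyer, W.~Kretschmer, and D.~Liang. Efficient learning of quantum states prepared with few non-Clifford gates. \emph{Quantum}, 2025.

\bibitem[GNW21]{GNW21} D.~Gross, S.~Nezami, and M.~Walter. Schur--Weyl duality for the Clifford group with applications: Property testing, a robust Hudson theorem, and de Finetti representations. \emph{Communications in Mathematical Physics}, 385, 2021.

\bibitem[Got97]{Got97} D.~Gottesman. \emph{Stabilizer Codes and Quantum Error Correction}. PhD thesis, Caltech, 1997.

\bibitem[Gow10]{Gow10} W.~T.~Gowers. Decompositions, approximate structure, transference, and the Hahn--Banach theorem. \emph{Bulletin of the London Mathematical Society}, 42, 2010.

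\bibitem[HKP20]{HKP20} H.-Y.~Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics}, 16, 2020.

\bibitem[HLM17]{HLM17} A.~W.~Harrow, C.~Y.-Y.~Lin, and A.~Montanaro. Sequential measurements, disturbance and property testing. In \emph{SODA}, 2017.

\bibitem[JLS18]{JLS18} Z.~Ji, Y.-K.~Liu, and F.~Song. Pseudorandom quantum states. In \emph{CRYPTO}, 2018.

\bibitem[KS05]{KS05} P.~Keevash and B.~Sudakov. Set systems with restricted cross-intersections and the minimum rank of inclusion matrices. \emph{SIAM Journal on Discrete Mathematics}, 18, 2005.

\bibitem[KS26]{KS26} A.~R.~Kalra and P.~Sinha. Stabilizer ranks, Barnes Wall lattices and magic monotones. \emph{Quantum}, 10:2179, 2026.

\bibitem[LR26]{LR26} F.~Labib and V.~Russo. Exponential lower bounds on approximate stabilizer rank from planar tensor stability. arXiv:2612.22763, 2026.

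\bibitem[LZ26]{LZ26} Y.~Liu and H.~Zhou. Exponential lower bounds on exact stabilizer rank of magic states. arXiv:2612.02236, 2026.

\bibitem[Mon17]{Mon17} A.~Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012, 2017.

\bibitem[MT25]{MT25} S.~Mehraban and M.~Tahmasbi. Improved bounds for testing low stabilizer complexity states. In \emph{STOC}, 2025.

\bibitem[SL26]{SL26} P.~Sinha and B.~Lovitz. Improved bounds on stabilizer extent and Clifford rank. arXiv:2610.06819, 2026.

\end{thebibliography}

\appendix

\section{Testing $T$-Count}\label{app:T}

We prove the remaining case of Theorem~\ref{thm:main}. A state in $\calT_k$ can have extent exponential in $k$, so this case needs its own argument. Set $r=1$, $\kappa=\eps/10$, and $\nu=\kappa^2/6$. Draw $M=\poly(k/\eps)$ samples from $q_\psi$, enough for Lemma~\ref{lem:isolation} to fail with probability at most $1/10$ when $\tau=\kappa^2$ and $m=k+4\log(1/\kappa)$.

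\emph{The family.} For each subspace $V$ spanned by a subset of the samples, let
\[
\mathcal W_V\coloneqq\big\{(\bra b\otimes I\otimes\bra\phi)\,C_Vv:v\in\calT_k\big\}.
\]
Since $\calT_k$ is closed under Clifford unitaries, this set does not depend on the string $b$ or on the stabilizer state $\phi$.

Let $\ket T\coloneqq T\ket+$. A $T$-gate can be applied by consuming one copy of $\ket T$, using a CNOT gate and postselection. So each element of $\mathcal W_V$ is proportional to the image of $\ket T^{\otimes k}$ under a map built from stabilizer ancillas, Clifford gates, and stabilizer postselections. The Choi vector of this map is proportional to a stabilizer state on $k+m_V$ qubits. Hence $\mathcal W_V$ lies on $2^{O((k+M)^2)}$ complex lines.

On each line that contains a nonzero element, choose a longest element $\lambda w$ of $\mathcal W_V$, with $w$ a state and $0<\lambda\le1$. One exists because $\calT_k$ is finite up to phase. Let $\calH$ consist of all the resulting single-probe lists $\pi=(V,b,w)$, with value $\lambda\alpha_\pi$. Then $\log\abs\calH=\poly(k/\eps)$.

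\emph{Soundness.} Suppose that $\pi$ is weakly valid. As in Section~\ref{sec:cert}, there is a stabilizer state $\phi$ with $\norm{\beta_\pi-\phi}\le2\kappa$. Define $P'$ and $\tilde u$ from $V,b,w,\phi$ by the formulas in Lemma~\ref{lem:isolation} and Corollary~\ref{cor:probe}. By the definition of $\mathcal W_V$, some $v\in\calT_k$ has $P'v=\lambda\tilde u$. The projector $P'$ is an average of signed Pauli operators, and each of these preserves $\calT_k$. Therefore
\[
\sqrt{F^T_k(\psi)}\ge\abs{\ip{P'v}\psi}\ge\lambda\alpha_\pi-2\kappa.
\]

\emph{Completeness.} Let $v$ attain $F^T_k(\psi)$. We may assume $\abs{\ip v\psi}\ge2\kappa$, since the output is never negative. A $T$-gate preserves those stabilizers that commute with it, and they form a subgroup of index at most two. So $v$ lies in a code with at most $k$ logical qubits, and $\psi$ has weight at least $\kappa^2$ on this code. Enlarge it to a dominant code by Claim~\ref{claim:dominant}, and apply Lemma~\ref{lem:isolation}.

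With probability at least $9/10$, we obtain $P'$ with $\abs{\ip{P'v}\psi}\ge\abs{\ip v\psi}-\nu>0$. So $P'v$ is a multiple of the state $\tilde u$ of some probe $\pi$ in $\calH$, and $\norm{P'v}\le\lambda$. By Corollary~\ref{cor:probe},
\[
\sqrt{F^T_k(\psi)}\le\lambda\alpha_\pi+\nu.
\]
In particular $\alpha_\pi\ge\kappa$, and the same corollary shows that $\pi$ is strongly valid.

Lemma~\ref{lem:search} now estimates $\sqrt{F^T_k(\psi)}$ to within $3\kappa$, with overall success probability at least $4/5$. Squaring and taking the median of $O(\log(1/\delta))$ runs completes the proof. \qed

\section{A Polynomial Lower Bound}\label{app:lower}

\begin{proposition}
For every $k$ and all sufficiently large $n$, estimating $F^\xi_k$ or $F^\chi_k$ to within $1/3$, with success probability $2/3$, requires $\Omega(\sqrt k)$ copies. So does the task of Theorem~\ref{thm:fast} with $\eps=\delta=1/3$, for any $k'$ that does not depend on $n$.
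\end{proposition}
\begin{proof}
Take a uniform superposition of $k$ random distinct basis states, with independent random signs. It has rank and extent at most $k$. Aaronson et al.\ \cite{ABF24} show that, on average and for $t<k$, $t$ copies of this state are within trace distance $O(t^2/k)$ of $t$ copies of a Haar-random state.

For a Haar-random state, $\FS(\psi)\to0$ in probability as $n\to\infty$ \cite{GIKL23}. We have $F^\xi_{k'}\le k'\FS$, and $F^\chi_k\le2^{O(\sqrt{k\log(2k)})}\FS$ by \cite{SL26}. So both quantities tend to $0$ as well. An algorithm for any of the stated tasks therefore distinguishes the two ensembles with constant advantage, which forces $t=\Omega(\sqrt k)$.
\end{proof}

\end{document}
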